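\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hy}{\mathsf{H}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Pfa}{\mathsf{P}_{\mathsf{fa}}}
\newcommand{\Pmd}{\mathsf{P}_{\mathsf{md}}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf Secure Estimation under Exponentially Many Causative Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
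This paper studies the estimation of a parameter when an adversary may have replaced the assumed data model by any one of $T$ alternatives. Sihag and Tajer characterized the rule that minimizes the estimation cost subject to bounds on false alarms and missed attacks. That rule involves $T+3$ Lagrange multipliers, and $T$ can be exponential in the data dimension. We show that its performance can be attained to any accuracy $\eps$ by an explicit rule that uses $\exp(\tilde O(\eps^{-3}))$ sampling and estimation operations, independently of $T$. The result holds for all data models, cost functions, and sample sizes, and it controls the estimation cost under every individual scenario. The rule may leave the scenario undecided, which is counted as an error. Forbidding this outcome adds a term proportional to the largest prior probability of an attack scenario. We prove that, with these operations, neither this term nor an exponential dependence on a power of $1/\eps$ can be avoided. For conditionally independent sensors, the rule runs in time polynomial in the number of sensors at any fixed accuracy, however many of them may be compromised.
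\end{abstract}

\section{Introduction}

\subsection{Motivation}

A Bayesian estimator relies on a model of its data, which is typically learned from past records or supplied by an expert. An adversary with access to these sources can make the model wrong. Such attacks are called \emph{causative}~\cite{Barreno}. A statistician facing them has to decide which model is in force and to estimate the parameter under that model, and the quality of each decision affects the other.

Sihag and Tajer~\cite{ST} formulated this problem for data with $m$ coordinates, up to $K$ of which can be compromised. There are then $T=\sum_{k=1}^K\binom mk$ attack scenarios. Their main result~\cite[Theorems 2--4]{ST} describes the optimal estimators and the optimal detection rule. The detection rule compares $T+1$ statistics, which depend on $T+3$ multipliers found by searching a grid of that dimension. It is therefore out of reach unless $T$ is small.

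For large $T$, the same paper proposes a coordinate-wise procedure. Its analysis concerns the isolation error as the number of samples tends to infinity, and does not compare its estimation cost with the optimum. In the reported experiments it degrades the estimate by factors of about $1.43$--$1.49$, against $1.05$--$1.15$ for the optimal rule~\cite[Table 1]{ST}. This leaves open whether the optimal tradeoff itself can be reached at a finite sample size without enumerating the scenarios. We show that it can, to any fixed accuracy.

\subsection{Overview and Contributions}

Let $\Pt(\alpha,\beta)$ be the least estimation cost $J$ achievable with false alarm rate $\Pfa\le\alpha$ and miss rate $\Pmd\le\beta$, as in~\cite{ST}. We measure complexity in \emph{basic operations}. Each of these draws a scenario from the prior or the posterior, simulates data under one scenario, or computes the Bayes estimate under one scenario.

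\medskip
\noindent\textbf{\textsl{Optimality without enumeration:}} For any $u\ge\Pt(\alpha,\beta)$, Theorem~\ref{thm:main} gives a rule with
\begin{equation}\label{eq:intro}
J\le(1+\eps)u,\qquad \Pfa\le\alpha+\eps,\qquad \Pmd\le\beta+\eps .
\end{equation}
It needs no design stage and uses $\exp(\tilde O(\eps^{-3}))$ basic operations. This number depends on nothing but $\eps$, even when the cost function is unbounded. The rule may return ``undecided,'' which is charged as an error. If it has to name a scenario on every input, as in~\cite{ST}, the bound on $J$ acquires an additive term, which is $O(1/T)$ for equally likely scenarios. The term is absent when the attack-free model is linear Gaussian and the cost is the squared error.

\medskip
\noindent\textbf{\textsl{Limits:}} Theorem~\ref{thm:lower} shows that \eqref{eq:intro} requires $\exp(\Omega(\eps^{-1/4}))$ basic operations. The worst-case complexity of secure estimation is thus $\exp(\eps^{-\Theta(1)})$. Theorem~\ref{thm:chi} shows that the additive term is also necessary.

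\medskip
\noindent\textbf{\textsl{Sensor networks:}} For conditionally independent sensors and a finite or low-dimensional parameter, every basic operation takes polynomial time (Corollary~\ref{cor:sensors}). If the sensors are of a bounded number of kinds, the dependence on $1/\eps$ becomes polynomial as well. We also give a network in which the coordinate-wise procedure of~\cite{ST} misses almost every attack, while our rule misses almost none.

\subsection{Related Studies}

The closest work is~\cite{ST}, from which we take the problem and the estimators. It builds on the binary theory of joint detection and estimation in~\cite{Moustakides,Jajamovich}. Later studies treat sequential tests with several hypotheses~\cite{RFZ20} and uncertain distributions under two hypotheses~\cite{RFZ26}; see~\cite{RZ26} for a recent survey. Constrained multi-class decisions are studied through a related linear program in~\cite{Chzhen}. These methods handle every hypothesis and every constraint explicitly. Estimation with compromised sensors is considered for two sensors in~\cite{Wilson} and under a large-deviations criterion in~\cite{Ren}. We know of no earlier approximation of $\Pt(\alpha,\beta)$ with complexity sublinear in $T$.

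Several of our tools come from other fields. Evaluating an iterative algorithm only where it is needed is the principle of local computation~\cite{ParnasRon}. For bipartite matching it leads to $\Delta^{O(1/\eps)}$ queries in graphs of degree $\Delta$~\cite{CohenRoghani}. In our problem every scenario can explain every observation, so there is no degree bound. Nested simulation with a dimension-free cost appears in optimal stopping~\cite{ChenGoldberg}. Our multiplier updates are forms of online gradient and mirror descent~\cite{Zinkevich}, which have been applied to ratio constraints in online bidding~\cite{Feng}. The device of placing the real observation among simulated ones is taken from Dughmi and Xu~\cite{DughmiXu}. Our lower bound adapts the hierarchy of decoys, and the reduction to guessing labels on a tree, that Behnezhad, Roghani, and Rubinstein~\cite{BRR} introduced for matching. We analyze the tree by a pointwise likelihood ratio bound in place of their coupling.

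\section{Data Model and Definitions}

\subsection{Attack Model}

A parameter $X\in\cX\subseteq\mathbb R^p$ has prior $\pi$, and $\Y=[Y_1,\dots,Y_n]$ consists of $n$ samples with $m$ coordinates each. The hypotheses are
\begin{equation}
\Hy_i:\quad \Y\sim f_i(\cdot\mid X),\quad X\sim\pi,\qquad i\in\{0,\dots,T\}.
\end{equation}
Here $\Hy_0$ is the attack-free model and $\Hy_1,\dots,\Hy_T$ are the attack scenarios. The densities are arbitrary and are taken with respect to a common $\sigma$-finite measure. We write $f_i(\Y)$ for the marginal density and $\E_i$ for expectation under $\Hy_i$.

Given that an attack occurs, scenario $i\ge1$ has probability $w_i$. We set $w_0\triangleq1$, so that $\sum_{i=0}^Tw_i=2$, and define
\begin{equation}
\bar f(\Y)\triangleq\sum_{i=0}^Tw_if_i(\Y),\qquad \mu_i(\Y)\triangleq\frac{w_if_i(\Y)}{\bar f(\Y)} .
\end{equation}
Thus $\mu$ is the posterior of the scenario when an attack has prior probability $1/2$. The actual probability of an attack plays no role in what follows.

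\subsection{Decision Cost Functions}

A \emph{rule} $\bd$ declares $\Hy_i$ with probability $\delta_i(\Y)$, where $\sum_i\delta_i\le1$, and otherwise returns the symbol $\perp$ (undecided). It is \emph{complete} if $\sum_i\delta_i\equiv1$. With $a_i(\bd)\triangleq\E_i[\delta_i]$, the error rates are
\begin{equation}
\Pfa(\bd)\triangleq1-a_0(\bd),\qquad \Pmd(\bd)\triangleq1-\sum_{i=1}^Tw_i\,a_i(\bd).
\end{equation}
Naming the wrong scenario and returning $\perp$ both count as errors.

Let $\C(X,U)\ge0$ be the cost of the estimate $U$. As in~\cite{ST}, we assume that a Bayes estimate $\hat X_i(\Y)$ exists under each $\Hy_i$, and we denote its posterior cost by
\begin{equation}
c_i(\Y)\triangleq\min_U\E_i[\C(X,U)\mid\Y].
\end{equation}
Conditioning on $\Y$ shows that, whatever the rule, $\hat X_i$ is the best estimate to report when $\Hy_i$ is declared~\cite[Theorem 2]{ST}. The estimation costs of~\cite{ST} are then
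\begin{equation}
J_i(\bd)\triangleq\frac{\E_i[\delta_ic_i]}{a_i(\bd)},\qquad J(\bd)\triangleq\max_{i:\,a_i(\bd)>0}J_i(\bd).
\end{equation}
Hence $J(\bd)\le u$ if and only if $\E_i[\delta_i(c_i-u)]\le0$ for every $i$.

\section{Secure Parameter Estimation}

\begin{definition}[Secure estimation problem~\cite{ST}]
For $\alpha,\beta\in[0,1]$, let
\begin{equation}
\Pt(\alpha,\beta)\triangleq\inf\{J(\bd):\ \bd\text{ complete},\ \Pfa(\bd)\le\alpha,\ \Pmd(\bd)\le\beta\}.
\end{equation}
The estimation degradation factor of a rule is $q(\bd)\triangleq J(\bd)/\E_0[c_0]$, and its optimal value is $q^*\triangleq\Pt(\alpha,\beta)/\E_0[c_0]$.
\end{definition}

A scalable procedure cannot read all $T+1$ models, so we specify how it accesses them.

\begin{definition}[Basic operations]
A basic operation is one of the following:
\begin{enumerate}
\item[\rm(O1)] draw $i\in\{1,\dots,T\}$ with probability $w_i$;
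\item[\rm(O2)] given $i$, draw $\Y\sim f_i$;
\item[\rm(O3)] given $\Y$, draw $i$ with probability $\mu_i(\Y)$;
\item[\rm(O4)] given $i$ and $\Y$, return $\hat X_i(\Y)$ and $c_i(\Y)$.
\end{enumerate}
A randomized procedure implements $\bd$ if it outputs $i$ with probability $\delta_i(\Y)$ on input $\Y$. Its complexity is the largest expected number of basic operations that it uses, over all inputs and all models under consideration.
\end{definition}

\section{Secure Parameter Estimation: Scalable Decision Rules}\label{sec:rules}

Fix a target cost $u>0$ and an accuracy $\eps\in(0,1]$. Define the relative excess cost $z_i(\Y)\triangleq c_i(\Y)/u-1\ge-1$ and the constants
\begin{equation}\label{eq:const}
\eta\triangleq\frac{\eps}{20},\quad \gamma\triangleq\frac{\eta^2}4,\quad Z\triangleq\eta^{-2},\quad R\triangleq\Big\lceil12\,\eta^{-3}\ln\frac1\eta\Big\rceil,\quad N\triangleq\lceil\eta^{-20}\rceil .
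\end{equation}
We construct procedures $\D^1,\dots,\D^R$, and write $\bd^t$ for the rule that $\D^t$ implements. These rules define a \emph{tolerance} $h_i^t$ for each scenario and a \emph{balance} $\sigma^t$ between the two error rates:
\begin{align}
h_i^1&\triangleq\eta, & h_i^{t+1}&\triangleq h_i^t+\gamma\,\E_i[\delta_i^t(\eta-z_i)],\label{eq:h}\\
\sigma^1&\triangleq\tfrac12, & \sigma^{t+1}&\triangleq\Big[\sigma^t+\gamma\big((\Pfa(\bd^t)-\alpha)-(\Pmd(\bd^t)-\beta)\big)\Big]_0^1,\label{eq:sigma}
\end{align}
where $[\cdot]_a^b$ denotes clipping to $[a,b]$. Put $\sigma_0^t\triangleq\sigma^t$ and $\sigma_i^t\triangleq1-\sigma^t$ for $i\ge1$. The procedure $\D^t$ approximately maximizes the score
\begin{equation}\label{eq:score}
v_i^t(\Y)\triangleq\mu_i(\Y)\Big(\sigma_i^t-\frac{z_i(\Y)}{h_i^t}\Big),
\end{equation}
so $1/h_i^t$ acts as the multiplier of scenario $i$.

The tolerances are never stored. Only scenarios that appear in a posterior sample are considered, and their tolerances are estimated on demand by simulating the earlier procedures. Since \eqref{eq:h} refers to the rules actually implemented, sampling noise included, each simulated increment is unbiased. The errors therefore do not multiply with the depth of the recursion. A final calibration step converts an additive bound on $\E_i[\delta_iz_i]$ into a bound on the ratio $J_i$, however rarely $\Hy_i$ is declared. Algorithm~\ref{alg} gives the details. Every call and every draw in it uses fresh randomness.

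\begin{algorithm}[t]
\caption{-- Solving $\Pt(\alpha,\beta)$ without enumerating the scenarios}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Procedure $\D^t(\Y)$}
\State Draw $N$ scenarios from $\mu(\Y)$, and let $\hat\mu$ be their empirical distribution.
\For{each $i$ with $\hat\mu_i>0$}
\State For each $r<t$, average $\one\{\D^r(\Y')=i\}\,(\eta-z_i(\Y'))$ over $N$ draws $\Y'\sim f_i$ to get $\hat g_i^r$.
\State $\hat h_i\gets\big[\eta+\gamma\sum_{r<t}\hat g_i^r\big]_{\eta/2}^Z$
\EndFor
\State For each $r<t$, estimate $\Pfa(\bd^r)$ and $\Pmd(\bd^r)$ from $N$ simulated trials each.
\State Run \eqref{eq:sigma} with these estimates to get $\hat\sigma$. Set $\hat\sigma_0=\hat\sigma$, and $\hat\sigma_i=1-\hat\sigma$ for $i\ge1$.
\State Return a uniformly chosen maximizer of $\hat v_i=\hat\mu_i(\hat\sigma_i-z_i(\Y)/\hat h_i)$, or $\perp$ if no $\hat v_i$ is positive.
\Statex
\Statex \textbf{Procedure $\bar\D(\Y)$} (averaging)
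\State Return $\D^t(\Y)$ for a uniformly chosen $t\in\{1,\dots,R\}$.
\Statex
\Statex \textbf{Procedure $\D^\circ(\Y)$} (calibration)
\State Set $\Y^{(1)}=\Y$ and $I_1=\bar\D(\Y)$. If $I_1=\perp$, return $\perp$. Otherwise let $i=I_1$.
\State For $k=2,\dots,N$, draw $\Y^{(k)}\sim f_i$ and set $I_k=\bar\D(\Y^{(k)})$.
\State Return $i$ if $\sum_{k=1}^N\one\{I_k=i\}\,(z_i(\Y^{(k)})-2\eta)\le0$, and $\perp$ otherwise.
\Statex
\Statex \textbf{Procedure $\D(\Y)$} (completion)
\State Run $\D^\circ(\Y)$, and return its output unless it is $\perp$.
\State Repeatedly draw $j$ by (O1) and $\Y'\sim f_j$ until $\D^\circ(\Y')=j$. Return $j$.
\end{algorithmic}
\end{algorithm}

To state the main result, let
\begin{equation}
\chi\triangleq\max_{i\ge1}\,w_i\,\E_i[c_i]\ \le\ J_\pi\max_{i\ge1}w_i,\qquad\text{where}\quad J_\pi\triangleq\inf_U\E[\C(X,U)]
\end{equation}
is the cost of estimating $X$ without any data.

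\begin{theorem}[Scalable Secure Decision Rules]\label{thm:main}
For every model, $\D^\circ$ uses at most
\[
W(\eps)=\exp\big(C\eps^{-3}\ln^2(2/\eps)\big)
\]
basic operations, where $C$ is an absolute constant, and its rule $\bd^\circ$ satisfies $J(\bd^\circ)\le(1+\eps)u$. If $u\ge\Pt(\alpha,\beta)$, then the following also hold.
\begin{enumerate}
\item $\Pfa(\bd^\circ)\le\alpha+\eps$ and $\Pmd(\bd^\circ)\le\beta+\eps$.
\item If $\beta+\eps<1$, then $\D$ has complexity $O(W(\eps)/(1-\beta-\eps))$. It implements a complete rule $\bd$ that obeys the same two error bounds and
\begin{equation}\label{eq:complete}
J(\bd)\le(1+\eps)u+\frac{\chi}{1-\beta-\eps}.
\end{equation}
\item If $c_0$ is constant and $\alpha<1$, then declaring $\Hy_0$ in place of $\perp$ turns $\bd^\circ$ into a complete rule with the same two error bounds and $J\le(1+\eps)u$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
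\end{proof}

The last term in \eqref{eq:complete} vanishes as the prior spreads over more scenarios. We have $\chi\le J_\pi/T$ when the scenarios are equally likely. We have $\chi\le J_\pi/m$ when $K<m$ and the prior depends only on the number of compromised coordinates. Part 3 applies to the squared error whenever the attack-free model is linear Gaussian, with arbitrary attack models and priors.

The target $u$ need not be known. As in~\cite[Algorithm 1]{ST}, an interval containing the optimum suffices.

\begin{corollary}[Locating the Optimal Tradeoff]\label{cor:search}
Let $0<u_0\le\Pt(\alpha,\beta)\le u_1$ and $\zeta\in(0,1/2)$. With probability at least $1-\zeta$ one can find a target whose rule satisfies
\[
q(\bd^\circ)\le(1+\eps)^2q^*,\qquad\Pfa(\bd^\circ)\le\alpha+3\eps,\qquad\Pmd(\bd^\circ)\le\beta+3\eps ,
\]
using a number of runs of $\D^\circ$ that is polynomial in $1/\eps$, $\ln(1/\zeta)$, and $\ln\ln(3u_1/u_0)$.
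\end{corollary}

When few scenarios are distinct up to symmetry, it is cheaper to store the tolerances. A \emph{symmetry group} is a group acting on the scenarios and on the data such that each element $g$ fixes the index $0$, maps the law of $\Y$ under $\Hy_i$ to its law under $\Hy_{gi}$, and satisfies $w_{gi}=w_i$ and $c_{gi}(g\Y)=c_i(\Y)$.

\begin{corollary}[Tabulated Rules]\label{cor:table}
Suppose that the scenarios form $G$ known orbits under a symmetry group; $G=T+1$ is always possible. After a design stage of $G\ln(2G/\zeta)\,\eps^{-O(1)}$ basic operations, Theorem~\ref{thm:main} holds with probability at least $1-\zeta$ with $W(\eps)$ replaced by $\eps^{-O(1)}$.
\end{corollary}
\begin{proof}[Proof of Corollaries~\ref{cor:search} and~\ref{cor:table}]
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}[Inexact operations]\label{rem:inexact}
The proof of Theorem~\ref{thm:main} allows {\rm(O3)} an error of $\eta^{10}$ in total variation. Apart from part 3, it uses no property of $c_i$ other than non-negativity. Hence {\rm(O4)} may return any estimate together with a function $\tilde c_i(\Y)\le(1+\eps)c_i(\Y)$ that bounds its posterior cost from above. Running the algorithm with $\tilde c_i$ and the target $(1+\eps)u$ then multiplies the bounds on $J(\bd^\circ)$ and $J(\bd)$ by $1+\eps$.
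\end{remark}

\section{Limits of Scalable Secure Estimation}

In this section a procedure knows a family of models, but learns which one is in force only through basic operations. Its other computations are unrestricted. We first show that $W(\eps)$ cannot be made polynomial.

\begin{theorem}[Cost of Accuracy]\label{thm:lower}
For every sufficiently small $\eps$ there are $\beta<1/2$ and a family of models with squared-error cost, $T=2^{\Theta(\eps^{-1/4})}$ equally likely attack scenarios, and $\Pt(0,\beta)=1/2$, with the following property. Any procedure that achieves $J\le(1+\eps)/2$ and $\Pmd\le\beta+\eps$ in all of these models has complexity at least
\[
T^{1/2-o(1)}=\exp\big(\Omega(\eps^{-1/4})\big),
\]
even if it may return $\perp$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In particular, no complexity bound that is polynomial in $\ln T$ and $1/\eps$ holds for general models. Next, removing $\chi$ from \eqref{eq:complete} can require inspecting a constant fraction of the scenarios.

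\begin{theorem}[Cost of Completeness]\label{thm:chi}
For integers $B,Q\ge1$ and $T\ge B+20Q$, there is a family of models with $T$ attack scenarios, $\Pt(\frac12,\frac12)=0$, and $\chi=1/(2B)$, such that every procedure of complexity at most $Q$ that never returns $\perp$ has $J\ge2\chi/5$ in one of them.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:chi}.
\end{proof}

\section{Case Studies: Secure Estimation in Sensor Networks}

Let scenario $i$ compromise the set $S_i\subseteq\{1,\dots,m\}$, where $|S_i|\le K$ and $S_0=\emptyset$. Suppose that the measurements are independent given $X$, and that those of sensor $l$ have density $g_l^1(\cdot\mid X)$ if it is compromised and $g_l^0(\cdot\mid X)$ if not. Let
\begin{equation}
w_i=\psi_{|S_i|}\prod_{l\in S_i}b_l,\qquad\psi_0=1,
\end{equation}
for given non-negative numbers $\psi_k$ and $b_l$. This covers all priors that depend only on $|S_i|$, as well as independent attacks on sensors of unequal vulnerability. We charge unit time for an arithmetic operation, for evaluating $\C$, $\pi$, $g_l^0$, or $g_l^1$, and for a draw from one of these densities or from the uniform law.

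\subsection{Case 1: Arbitrarily Many Compromised Sensors}

\begin{corollary}[Polynomial-time Rules]\label{cor:sensors}
In this model the following hold for every $K\le m$.
\begin{enumerate}
\item If $\cX$ is finite, each basic operation takes time $O(|\cX|\,m(n+K)+|\cX|^2)$.
\item Let $\cX=[0,1]^p$ with $p$ fixed, and let $\C$ be the squared error. Suppose that $\ln\pi$ and all $\ln g_l^0(y\mid\cdot)$ and $\ln g_l^1(y\mid\cdot)$ are $L$-Lipschitz in the maximum norm, where $L\ge1$. Then each basic operation can be performed to the accuracy of Remark~\ref{rem:inexact} in time $O\big((nmL\eps^{-11})^p\,m(n+K)\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sensors}.
\end{proof}

For fixed $\eps$ and a fixed finite $\cX$, a decision thus takes time $O(m(n+K))$, although there may be $2^m-1$ attack scenarios. If the triples $(g_l^0,g_l^1,b_l)$ take only $s$ distinct values, then permuting identical sensors is a symmetry, and $G\le(K+1)^s$. For fixed $s$, Corollary~\ref{cor:table} then gives a total time that is polynomial in $m$, $n$, and $1/\eps$.

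\subsection{Case 2: An Attack Invisible to Individual Sensors}

Let $X$ have a symmetric law with $1\le|X|\le2$. An intact sensor measures $X$ and a compromised sensor measures $-X$, both in standard Gaussian noise. Let $K<m/2$, and let the attack scenarios be equally likely.

The marginal law of each sensor's data is the same whether or not it is compromised. All the marginal likelihood ratios used by the isolation rule of~\cite[Theorem 7]{ST} therefore equal one. With ties broken independently of the data, that rule has $\Pmd\ge1-1/T$ for every $n$.

In contrast, consider the rule that declares compromised the sensors whose sample means have the minority sign. Under every hypothesis it errs with probability at most $me^{-n/2}$, so $\alpha=\beta=me^{-n/2}$ is feasible. Theorem~\ref{thm:main} attains these error rates within $\eps$, together with the stated bounds on the estimation cost. The example also shows that the asymptotic optimality of the coordinate-wise rule needs further assumptions.

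\section{Conclusion}

The optimal tradeoff between estimation quality and attack isolation can be approached, at every sample size, with a number of basic operations that does not depend on the number of attack scenarios. In the worst case this number lies between $\exp(\Omega(\eps^{-1/4}))$ and $\exp(\tilde O(\eps^{-3}))$. We have not determined the exact exponent, and the constants in \eqref{eq:const} were chosen for the proof and are too large for direct use. The lower bound concerns general models accessed through basic operations. Whether a polynomial dependence on $1/\eps$ is possible for conditionally independent sensors that are all different remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\xi\triangleq\eta^6$. Since $\eta\le1/20$, the constants in \eqref{eq:const} satisfy
\begin{equation}\label{eq:par}
\gamma R\ge3\eta^{-1}\ln(1/\eta),\qquad \eta+2\gamma R\le Z,\qquad\gamma R\xi\le\eta/2 .
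\end{equation}
The rules $\bd^t$ and the numbers $h_i^t,\sigma^t$ are deterministic. For the analysis, imagine that a call of $\D^t$ generates $\hat h_i$ for every $i$, which does not change its output. The variables $\hat h_i$ and $\hat\sigma$ are then independent of the input and of $\hat\mu$. A scenario is returned only if its score is positive, so
\begin{equation}\label{eq:accept}
\D^t(\Y)=i\quad\Longrightarrow\quad-1\le z_i(\Y)<\hat h_i\le Z .
\end{equation}

\begin{lemma}\label{lem:h}
For all $i$ and $t\le R+1$ we have $\eta/2\le\eta-(t-1)\gamma\xi\le h_i^t\le Z$. In a call of $\D^t$ with $t\le R$,
\begin{equation}\label{eq:acc}
\E|\hat h_i-h_i^t|\le\xi,\qquad\E|\hat\sigma-\sigma^t|\le\xi .
\end{equation}
Moreover, for $t\le R$,
\begin{equation}\label{eq:drop}
h_i^{t+1}\ge h_i^t-\gamma(h_i^t-\eta)^+-\gamma\xi .
\end{equation}
\end{lemma}
\begin{proof}
Each increment in \eqref{eq:h} is at most $2\gamma$, so $h_i^t\le Z$ by \eqref{eq:par}. We prove the lower bound by induction. It holds for $t=1$; suppose that it holds for $t$.

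By \eqref{eq:accept}, $\hat g_i^r$ is an average of $N$ independent variables bounded by $Z$ in absolute value, each with mean $\E_i[\delta_i^r(\eta-z_i)]$. Since $h_i^t\in[\eta/2,Z]$, clipping does not increase the error. Hence $\E|\hat h_i-h_i^t|\le\gamma RZ/\sqrt N\le\xi$. Using \eqref{eq:accept} again,
\[
\E_i[\delta_i^t(z_i-\eta)]\le\E(\hat h_i-\eta)^+\le(h_i^t-\eta)^++\xi .
\]
This is \eqref{eq:drop}. It gives $h_i^{t+1}\ge\min\{h_i^t,\eta\}-\gamma\xi\ge\eta-t\gamma\xi$, which completes the induction.

Finally, each estimated error rate has mean absolute error at most $1/(2\sqrt N)$, and clipping is $1$-Lipschitz. Thus $\E|\hat\sigma-\sigma^t|\le\gamma R/\sqrt N\le\xi$.
\end{proof}

Let $\bar\bd\triangleq\frac1R\sum_t\bd^t$ be the rule of $\bar\D$. Summing \eqref{eq:h} and applying Lemma~\ref{lem:h}, we get
\begin{equation}\label{eq:avg}
\E_i[\bar\delta_i(z_i-\eta)]=\frac{\eta-h_i^{R+1}}{\gamma R}\le\xi\qquad\text{for every }i .
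\end{equation}

\begin{lemma}\label{lem:log}
For every $i$, $\displaystyle-\frac1R\sum_{t=1}^R\frac{\E_i[\delta_i^tz_i]}{h_i^t}\le2\eta$.
\end{lemma}
\begin{proof}
Write $h^t=h_i^t$, $a^t=a_i(\bd^t)$, and $x_t=h^{t+1}/h^t-1$. By \eqref{eq:h},
\begin{equation}\label{eq:x}
-\gamma\,\frac{\E_i[\delta_i^tz_i]}{h^t}=x_t-\frac{\gamma\eta a^t}{h^t}.
\end{equation}
Since $z_i\ge-1$ and $h^t\ge\eta/2$, we have $x_t\le\gamma(1+\eta)a^t/h^t\le\eta$. Since $(h^t-\eta)^++\xi\le h^t$, inequality \eqref{eq:drop} gives $x_t\ge-\gamma$.

If $x_t\ge0$, the right side of \eqref{eq:x} is at most
\[
x_t-\frac{\eta x_t}{1+\eta}=\frac{x_t}{1+\eta}\le\frac{x_t}{1+x_t}\le\ln(1+x_t).
\]
If $x_t<0$, it is at most $x_t\le\ln(1+x_t)+\gamma^2$. The logarithms sum to $\ln(h^{R+1}/h^1)\le3\ln(1/\eta)$. Dividing by $\gamma R$ and using \eqref{eq:par} gives the bound $\eta+\gamma\le2\eta$.
\end{proof}

For any rule $\bd'$, define
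\[
\mathcal L_t(\bd')\triangleq\int\sum_i\delta_i'\,v_i^t\,\bar f=\sigma^t\big(1-\Pfa(\bd')\big)+(1-\sigma^t)\big(1-\Pmd(\bd')\big)-\sum_{i=0}^Tw_i\frac{\E_i[\delta_i'z_i]}{h_i^t}.
\]

\begin{lemma}\label{lem:br}
$\mathcal L_t(\bd^t)\ge\mathcal L_t(\bd')-\eta$ for every rule $\bd'$ and every $t\le R$.
\end{lemma}
\begin{proof}
Fix $\Y$, and assign the true and estimated score $0$ to $\perp$. If $z_i(\Y)>Z$, then neither $v_i^t$ nor $\hat v_i$ is positive. For every other $i$,
\[
|\hat v_i-v_i^t|\le\Big(1+\frac{2Z}\eta\Big)|\hat\mu_i-\mu_i|+\mu_i\Big(|\hat\sigma-\sigma^t|+\frac{4Z}{\eta^2}\,|\hat h_i-h_i^t|\Big).
\]
Let $\Delta$ be the largest of these differences, or $0$ if there are none. We have
\[
\E\max_i|\hat\mu_i-\mu_i|\le\Big(\sum_i\frac{\mu_i(1-\mu_i)}N\Big)^{1/2}\le\eta^{10},
\]
and the bound is $2\eta^{10}$ for the inexact sampler of Remark~\ref{rem:inexact}. Bounding the maximum of the remaining terms by their sum and using \eqref{eq:acc},
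\[
\E\Delta\le2\eta^{10}(1+2\eta^{-3})+\eta^6+4\eta^2\le5\eta^2\le\eta/4 .
\]
The true score of the output is at least $\max\{0,\max_iv_i^t\}-2\Delta$. Hence $\sum_i\delta_i^tv_i^t\ge\sum_i\delta_i'v_i^t-\eta/2$ at every $\Y$. Integrate this against $\bar f$, which has total mass $2$.
\end{proof}

\paragraph{Error rates of $\bar\bd$.}
Suppose that $u\ge\Pt(\alpha,\beta)$. For each $\tau>0$ there is a rule $\bd'$ with $\Pfa\le\alpha$, $\Pmd\le\beta$, and $\E_i[\delta_i'z_i]\le\tau$ for all $i$. It satisfies
\[
\mathcal L_t(\bd')\ge\sigma^t(1-\alpha)+(1-\sigma^t)(1-\beta)-4\tau/\eta .
\]
Put $e_0^t=\Pfa(\bd^t)-\alpha$ and $e_1^t=\Pmd(\bd^t)-\beta$. Applying Lemma~\ref{lem:br} and letting $\tau\to0$ gives
\[
\sigma^te_0^t+(1-\sigma^t)e_1^t\le\eta-\sum_{i=0}^Tw_i\frac{\E_i[\delta_i^tz_i]}{h_i^t}.
\]
By Lemma~\ref{lem:log}, the average of the left side over $t$ is at most $5\eta$.

For $s\in\{0,1\}$, the update \eqref{eq:sigma} and the bound $|e_0^t-e_1^t|\le2$ give
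\[
(\sigma^{t+1}-s)^2\le(\sigma^t-s)^2+2\gamma(\sigma^t-s)(e_0^t-e_1^t)+4\gamma^2 .
\]
Summing over $t$, we get $\frac1R\sum_t(s-\sigma^t)(e_0^t-e_1^t)\le\frac1{2\gamma R}+2\gamma\le\eta$. Adding the two averages shows that $se_0^t+(1-s)e_1^t$ has average at most $6\eta$. That is,
\begin{equation}\label{eq:err}
\Pfa(\bar\bd)\le\alpha+6\eta,\qquad\Pmd(\bar\bd)\le\beta+6\eta .
\end{equation}

\paragraph{Calibration.}
Fix $i$ and any $u>0$. Let $\Y^{(1)},\dots,\Y^{(N)}$ be independent draws from $f_i$, and set
\[
V_k\triangleq\one\{\bar\D(\Y^{(k)})=i\}\,\big(z_i(\Y^{(k)})-2\eta\big),\qquad V\triangleq\sum_{k=1}^NV_k .
\]
Under $\Hy_i$ we may regard $\Y^{(1)}$ as the input. Then $\D^\circ$ returns $i$ exactly when $\bar\D(\Y^{(1)})=i$ and $V\le0$. The $V_k$ are independent and identically distributed, and $|V_k|\le Z$. By symmetry,
\[
\E_i[\delta_i^\circ(z_i-2\eta)]=\E[V_1\one\{V\le0\}]=\frac1N\,\E[V\one\{V\le0\}]\le0 .
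\]
This holds for every $i$, so $J(\bd^\circ)\le(1+2\eta)u\le(1+\eps)u$.

We claim that $a_i(\bd^\circ)\ge a_i(\bar\bd)-\eta$. This is trivial if $a_i(\bar\bd)<\eta$. Otherwise \eqref{eq:avg} gives $\E V_1\le\xi-\eta^2\le-\eta^2/2$, and Chebyshev's inequality gives $\mathbb P(V>0)\le4Z^2/(N\eta^4)\le\eta$. Together with \eqref{eq:err} and $7\eta\le\eps$, the claim proves part 1.

\paragraph{Number of operations.}
Let $W_t$ be the largest number of basic operations used by any of $\D^1,\dots,\D^t$, with $W_0=0$. A simulated trial needs one recursive call and at most two further operations. Hence
\[
W_t\le2N+(N+2)NR\,(W_{t-1}+2).
\]
It follows that $\ln W_R=O(R\ln(NR))=O(\eps^{-3}\ln^2(2/\eps))$. The procedure $\D^\circ$ uses at most $N(W_R+2)$ operations.

\paragraph{Completion.}
Write $a_j=a_j(\bd^\circ)$ and $b=\sum_{j\ge1}w_ja_j\ge1-\beta-\eps$. The loop in $\D$ runs $1/b$ times on average. It returns $j$ with probability $w_ja_j/b$, independently of the input. Replacing $\perp$ by a decision cannot increase either error rate. The functions $\delta_0$, and $\delta_j$ for $a_j=0$, are unchanged. For every other $j$ we have $a_j(\bd)\ge a_j>0$ and
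\[
\E_j[\delta_jc_j]\le(1+\eps)u\,a_j+\frac{w_ja_j}b\,\E_j[c_j]\le\Big((1+\eps)u+\frac\chi b\Big)a_j .
\]
This proves part 2.

For part 3, every rule with $\Pfa\le\alpha<1$ has $a_0>0$ and $J_0=c_0$. Thus $c_0\le\Pt(\alpha,\beta)\le u$. Declaring $\Hy_0$ in place of $\perp$ leaves $J_i$ unchanged for $i\ge1$ and gives $J_0=c_0\le u$ whenever $J_0$ is defined. \qed

\section{Proofs of Corollaries~\ref{cor:search} and~\ref{cor:table}}\label{app:cor}

\paragraph{Corollary~\ref{cor:search}.}
Consider the targets $u_0(1+\eps)^j$, from $j=-1$ up to the first one that is at least $u_1$. We bisect on $j$ and maintain two properties: the lower end is below $\Pt(\alpha,\beta)$, and the rule of the upper end has error rates at most $\alpha+3\eps$ and $\beta+3\eps$. Both hold initially.

At a midpoint, estimate the two error rates of $\bd^\circ$ to within $\eps$ by simulation. If the estimates are at most $\alpha+2\eps$ and $\beta+2\eps$, the midpoint becomes the upper end. Otherwise it is below $\Pt(\alpha,\beta)$ by Theorem~\ref{thm:main}, and it becomes the lower end. After $k=O(\ln(2+\eps^{-1}\ln(u_1/u_0)))$ steps the ends are adjacent, so the upper end is at most $(1+\eps)\Pt(\alpha,\beta)$. By Hoeffding's inequality, $O(\eps^{-2}\ln(k/\zeta))$ runs per step make all the estimates accurate with probability at least $1-\zeta$. \qed

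\paragraph{Corollary~\ref{cor:table}.}
Modify $\D^t$ so that it reads $\hat g_i^r$ and the estimated error rates from a table, with one value of $\hat g_i^r$ per orbit. It then uses at most $2N$ operations. Ties are broken uniformly and $\mu_{gi}(g\Y)=\mu_i(\Y)$ almost everywhere, so $\E_i[\delta_i^t(\eta-z_i)]$ is constant on each orbit.

Fill the table for $t=1,\dots,R$ in turn, estimating each of the $G+2$ means of round $t$ from $O(\eta^{-20}\ln(GR/\zeta))$ fresh trials. Apply Hoeffding's inequality conditionally on the earlier rounds, and take a union bound. With probability at least $1-\zeta$, every entry is within $\eta^8$ of the mean that it estimates. Fix such a table. Since $2\gamma R\eta^8\le\xi$, the induction in Lemma~\ref{lem:h} gives \eqref{eq:acc} deterministically. The rest of Appendix~\ref{app:main} applies without change, and $\D^\circ$ uses $O(N^2)$ operations. \qed

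\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The scenarios will have hidden types arranged along a path. A good rule has to shift ambiguous observations along the whole path, but its direction is hard to recognize in the middle.

\paragraph{The models.}
Let $d=\lfloor(6144\,\eps)^{-1/4}\rfloor\ge2$, and put
\[
k=64d^3,\qquad\theta=1/k,\qquad\rho=1/(16d^2),\qquad M=2^{d+5}.
\]
Then $6dk\eps\le1/16$. The \emph{types} are $0,\dots,2d-1$, and $U_s\triangleq\{s,\dots,2d-1-s\}$ for $0\le s\le d-1$. There are $T=2dkM$ equally likely attack scenarios, divided into $k$ known blocks of equal size. A model in the family is specified by an assignment of types in which each block has $M$ scenarios of each type.

We use three kinds of \emph{components} $e$, each with a weight $\omega_e$ and a distribution $\nu_e$ on the types.
\begin{itemize}
\item Link $j$, for $0\le j\le2d-2$, has weight $1/2$. It puts mass $1-\theta$ on $j$ and $\theta$ on $j+1$.
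\item Mixer $s$, for $0\le s\le d-1$, has weight $\rho|U_s|$ and is uniform on $U_s$.
\item Filler $j$ is the point mass at $j$. Its weight is chosen so that $\sum_e\omega_e\nu_e(j)=1$.
\end{itemize}
The filler weights are non-negative because $1/2+\rho d\le1$.

A \emph{tuple} lists one scenario from each block. Let $\Gamma_e$ be the law of a tuple with independent entries, each obtained by drawing a type from $\nu_e$ and then a uniform scenario of that type in its block. The measure $\Gamma\triangleq\sum_e\omega_e\Gamma_e$ has total mass $2d$.

Let $X$ be uniform on $\{-1,1\}$, with estimates in $[-1,1]$. Put $\kappa_0=3/4$, $\kappa_{2d-1}=5/4$, and $\kappa_j=1$ for the other types. Under an attack scenario $i$ of type $j$, the observation is one of the following, each with probability $1/2$.
\begin{itemize}
\item A \emph{private} observation $(i,X')$. Here $X'$ is the output of a binary symmetric channel with input $X$, chosen so that the posterior variance of $X$ is $(1-\kappa_j/k)/2$.
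\item A tuple that contains $i$ and is independent of $X$. A component $e$ is drawn with probability $\omega_e\nu_e(j)$, and the other $k-1$ entries are drawn as in $\Gamma_e$.
\end{itemize}
Under $\Hy_0$ the observation is $(0,X')$, with posterior variance $1/2$. For an observation that is impossible under $\Hy_i$, operation (O4) returns the estimate $0$ and the cost $1$.

Given that a tuple is observed under $\Hy_i$, each $y\ni i$ has probability $M\Gamma(y)$. Hence the posterior given a tuple is uniform on its entries, and its posterior cost is $1$.

For a rule $\bd$, let $\ell_i$ be the probability under $\Hy_i$ of declaring $i$, given that a tuple is observed. Let $\Lambda_j$ be the $\Gamma$-mass of tuples that are assigned to one of their own entries of type $j$. By the preceding formula, $\Lambda_j/k$ is the average of $\ell_i$ over the scenarios of type $j$.

\paragraph{A feasible rule.}
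Assign each observation $(i,X')$ to $i$. Given a tuple $y$, draw $e$ with probability $\omega_e\Gamma_e(y)/\Gamma(y)$. If a uniform entry were always declared, we would have $\Lambda_j=1$ for all $j$. When $e$ is link $j$, we can instead declare a uniform entry of type $j+1$ whenever there is one, which happens with probability $1-(1-\theta)^k>\theta+1/2$. Mix the two options so that, on link $j$, type $j+1$ is declared with probability $\theta+1/2$.

Each link now moves mass $1/4$ from type $j$ to type $j+1$, so $\Lambda_j=\kappa_j$. By symmetry, $\ell_i=\kappa_j/k$ for each $i$ of type $j$. This complete rule has
\[
J_i=\frac{(1-\ell_i)/2+\ell_i}{1+\ell_i}=\frac12,\qquad\Pfa=0,\qquad\Pmd=\beta\triangleq\frac12-\frac1{2k}.
\]
Since $J_0=1/2$ for every rule with $\Pfa=0$, we get $\Pt(0,\beta)=1/2$.

\paragraph{Every good rule recognizes the direction.}
Let $\bd$ satisfy $J\le(1+\eps)/2$ and $\Pmd\le\beta+\eps$. Let $\Theta$ be the probability that it declares an entry of type $d$ when its input is drawn from $\Gamma_e$, where $e$ is link $d-1$.

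For $i$ of type $j$, the bound on $J_i$ gives $(1-\eps)\ell_i\le\kappa_j/k+\eps$. Since $\ell_i\le1$, it follows that $\Lambda_j\le\kappa_j+2k\eps$. Also $1-\Pmd\le\frac12+\frac1{4dk}\sum_j\Lambda_j$, so the $\Gamma$-mass of tuples not assigned to one of their entries is at most $4dk\eps$.

The components supported on the types below $d$ have total weight
\[
d-\frac{1-\theta}2-\rho\sum_{s=0}^{d-1}(d-s)\ge d-\frac12-\frac1{16}.
\]
Counting these components and link $d-1$, we obtain
\[
d-\frac12-\frac1{16}+\frac{1-\Theta}2-4dk\eps\ \le\ \sum_{j<d}\Lambda_j\ \le\ d-\frac14+2dk\eps .
\]
Since $6dk\eps\le1/16$, this gives
\begin{equation}\label{eq:Theta}
\Theta\ge1/4 .
\end{equation}

\paragraph{Reduction to a forest.}
Consider a procedure of complexity $Q$. Choose the type assignment uniformly at random, and draw the input from link $d-1$. Stop the procedure after $\lceil10Q\rceil$ operations. By Markov's inequality this changes its output with probability at most $1/10$.

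Call a scenario \emph{exposed} once it is an entry of the input, is the index supplied to (O2) or (O4), or is an entry of a tuple returned by (O2). At most $n_0\triangleq k(\lceil10Q\rceil+1)$ scenarios are exposed. Suppose, for a contradiction, that $n_0^2\le2^{d-2}$.

Give the procedure the \emph{mark} of each exposed scenario, which says whether its type is $0$, $2d-1$, or neither. It can then simulate (O1), (O3), (O4), and the private observations by itself.

Sample the types only as scenarios are exposed. Given the past, the assignment of the unexposed scenarios is uniform subject to the remaining counts. A new tuple entry, once its type is drawn, coincides with an exposed scenario with probability at most $n_0/M$. Otherwise its index is uniform among the unexposed scenarios of its block. The type of an unexposed scenario named by the procedure is within $n_0/M$ of uniform in total variation.

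Hence, except with probability $n_0^2/M\le1/128$, the interaction can be coupled with the following forest process. The input entries are roots whose types are independent, equal to $d$ with probability $\theta$ and to $d-1$ otherwise. Each newly named scenario is a root with an independent uniform type. A tuple drawn at a node of type $j$ attaches to it a \emph{group} of $k-1$ new children: $e$ is drawn with probability $\omega_e\nu_e(j)$, and their types are drawn independently from $\nu_e$. Indices carry no information on types.

For a tree in this forest, let $L(j)$ be the probability of its marks given that its root has type $j$, with the shape held fixed. Then $L$ is the indicator that $j$ has the root's mark, multiplied by one factor
\begin{equation}\label{eq:F}
F(j)=\sum_e\omega_e\nu_e(j)\prod_{r=1}^{k-1}\nu_e(L_r)
\end{equation}
for each group of children of the root. Here $L_1,\dots,L_{k-1}$ belong to the subtrees of that group, and $\nu(L)\triangleq\sum_j\nu(j)L(j)$. The procedure's choices depend only on what it has seen, so they contribute factors that do not involve the types. The posterior of a root's type is therefore proportional to its prior times $L$.

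\paragraph{Small trees carry little information.}
For a function $L\ge0$, let $\Delta_t(L)$ be the least $x\in[0,1]$ such that $\max_{U_t}L\le e^x\min_{U_t}L$, and let $\Delta_t(L)=1$ if there is none. Note that $\Delta_t(LL')\le\Delta_t(L)+\Delta_t(L')$.

\begin{lemma}\label{lem:tree}
For every marked tree with $v$ nodes and every $0\le t\le d-1$, we have $\Delta_t(L)\le v^22^{-t}$.
\end{lemma}
\begin{proof}
The case $t=0$ is trivial, so let $t\ge1$. We first show that the factor \eqref{eq:F} satisfies
\begin{equation}\label{eq:key}
\Delta_t(F)\le x_0+x_1,\qquad x_0\triangleq\max\Big\{\Delta_t(L_1),\tfrac12\Delta_{t-1}(L_1)\Big\},\quad x_1\triangleq\sum_{r\ge2}\Delta_{t-1}(L_r).
\end{equation}
We may assume that $x_0+x_1<1$. Let $j\in U_t$. The mixers $s\le t-2$ contribute to $F(j)$ an amount $B\ge0$ that does not depend on $j$. Every other component with $\nu_e(j)>0$ is supported on $U_{t-1}$. For such a component, $\prod_{r\ge2}\nu_e(L_r)\in[A,e^{x_1}A]$, where $A=\prod_{r\ge2}\min_{U_{t-1}}L_r$. Let $\phi(j)$ be the sum of $\omega_e\nu_e(j)\nu_e(L_1)$ over these components. Then
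\[
B+A\phi(j)\le F(j)\le e^{x_1}\big(B+A\phi(j)\big),
\]
and it suffices to prove that $\Delta_t(\phi)\le x_0$.

Let $\nu^{(s)}$ be the uniform law on $U_s$. Separating the mixers $t-1$ and $t$, we can write
\[
\phi(j)=\rho\,\nu^{(t-1)}(L_1)+\rho\,\nu^{(t)}(L_1)+\tilde\nu_j(L_1).
\]
The measure $\tilde\nu_j$ is supported on $U_{t-1}$ and has total mass $\lambda\triangleq1-(t+1)\rho$. Only the two links containing $j$ can put mass outside $U_t$, and together they put at most $\theta$ there.

Let $\overline L_s$ and $\underline L_s$ be the maximum and the minimum of $L_1$ on $U_s$. Then
\[
\lambda\underline L_t-\theta(\underline L_t-\underline L_{t-1})\le\tilde\nu_j(L_1)\le\lambda\overline L_t+\theta(\overline L_{t-1}-\overline L_t).
\]
Since $\rho/(2d)=2\theta$ and $\rho\ge\theta$, we obtain
\begin{align*}
\max_{U_t}\phi-\min_{U_t}\phi&\le\lambda(\overline L_t-\underline L_t)+\theta(\overline L_{t-1}-\underline L_{t-1}),\\
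\min_{U_t}\phi&\ge\frac\rho{2d}\,\overline L_{t-1}+(\rho+\lambda-\theta)\underline L_t\ \ge\ \lambda\underline L_t+2\theta\,\overline L_{t-1}.
\end{align*}
By the definition of $x_0$,
\[
\overline L_t-\underline L_t\le(e^{x_0}-1)\underline L_t,\qquad
\overline L_{t-1}-\underline L_{t-1}\le\Delta_{t-1}(L_1)\,\overline L_{t-1}\le2(e^{x_0}-1)\overline L_{t-1}.
\]
Therefore $\max_{U_t}\phi-\min_{U_t}\phi\le(e^{x_0}-1)\min_{U_t}\phi$, which proves \eqref{eq:key}.

Now use induction on $v$, for all $t$ at once. Order the subtrees of a group by size, $v_1\ge v_2\ge\cdots$. By \eqref{eq:key} and the induction hypothesis,
\[
\Delta_t(F)\le2^{-t}\Big(v_1^2+2\sum_{r\ge2}v_r^2\Big)\le2^{-t}\Big(\sum_rv_r\Big)^2 .
\]
The indicator of the root's mark is constant on $U_t$, which also settles the case $v=1$. Summing over the groups gives $\Delta_t(L)\le v^22^{-t}$.
\end{proof}

We apply the lemma with $t=d-1$, for which $U_t=\{d-1,d\}$ and $v^22^{-t}\le1/2$. Whatever the procedure has seen in the forest process, each input entry has type $d$ with posterior probability at most $e^{1/2}\theta\le2\theta$. The average of $\Theta$ over the family is thus at most $2\theta+1/128+1/10<1/4$, which contradicts \eqref{eq:Theta}.

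Hence $n_0^2>2^{d-2}$, so $Q=\Omega(2^{d/2}/d^3)$. Since $T=\Theta(d^42^d)$ and $d=\Theta(\eps^{-1/4})$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:chi}}\label{app:chi}

Let $X$ be uniform on $\{-1,1\}$, with squared-error cost and estimates in $[-1,1]$. Set $w_i=1/B$ for $1\le i\le B$ and $w_i=0$ for $i>B$. The models are indexed by a hidden scenario $j>B$.
\begin{itemize}
\item Under $\Hy_i$ with $i\le B$, a fair coin decides whether the observation is $(i,X)$ or a blank symbol $*$.
\item Under $\Hy_j$, the observation is $*$ if $X=1$ and $(j,-1)$ if $X=-1$.
\item Under every other hypothesis, the observation is $*$.
\end{itemize}
In all the models, given an observation $(i,x)$, operation (O3) returns $i$ and operation (O4) returns the estimate $x$ with cost $0$. The rule that maps $(i,x)$ to $i$ and $*$ to $j$ has $J=0$ and $\Pfa=\Pmd=1/2$. Also $\chi=1/(2B)$.

Run the procedure on the input $*$ with $j$ chosen uniformly. It uses more than $4Q$ operations with probability at most $1/4$. Until it supplies the index $j$ to (O2) or (O4), the answers do not depend on $j$. So within $4Q$ operations it supplies or outputs $j$ with probability at most $(4Q+1)/(T-B)\le1/4$. Consequently $\delta_j(*)\le1/2$ in some model.

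In that model, if $\delta_i(*)>0$ for some $i>B$ other than $j$, then $J\ge J_i=1$. Otherwise some $i\le B$ has $\delta_i(*)\ge1/(2B+2)$, and
\[
J_i\ge\frac{\delta_i(*)}{1+\delta_i(*)}\ge\frac1{2B+3}\ge\frac{2\chi}5 .
\]
This proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:sensors}}\label{app:sensors}

Operation (O2) takes $O(nm)$ draws. For (O1) and (O3) we use the standard recursion for conditional Bernoulli sampling~\cite{CDL}.

Given $\Y$ and $x$, let $G_l^0(x)$ and $G_l^1(x)$ be the likelihoods of the $n$ measurements of sensor $l$ when it is intact and when it is compromised. Set $A_{0,0}=1$, $A_{0,k}=0$ for $k\ge1$, and $A_{l,-1}=0$, and compute
\[
A_{l,k}(x)=G_l^0(x)\,A_{l-1,k}(x)+b_l\,G_l^1(x)\,A_{l-1,k-1}(x),\qquad1\le l\le m,\quad0\le k\le K .
\]
This takes time $O(m(n+K))$ for each $x$. The joint posterior of $X$ and the number $k$ of compromised sensors is proportional to $\pi(x)\psi_kA_{m,k}(x)$. Draw $(x,k)$ from it. Then, for $l=m,\dots,1$, include sensor $l$ with probability $b_lG_l^1A_{l-1,k-1}/A_{l,k}$, and decrease $k$ by one whenever a sensor is included. This performs (O3).

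The same recursion, with all likelihoods equal to one and with $k\ge1$, performs (O1). When $\cX$ is finite, (O4) amounts to computing the posterior of $X$ and comparing $|\cX|$ estimates. This proves part 1.

For part 2, let $\tau=\eta^{11}$, and divide $[0,1]^p$ into $\lceil(nm+1)L/\tau\rceil^p$ equal cubes. On each cube, replace $\pi(x)f_i(\Y\mid x)$ by its value at the center. This changes it by a factor in $[e^{-\tau},e^\tau]$, so every posterior density changes by a factor in $[e^{-2\tau},e^{2\tau}]$. Applying the sampler above to the centers performs (O3) with an error of at most $e^{2\tau}-1\le\eta^{10}$ in total variation.

For (O4), return the mean of the piecewise constant posterior under $\Hy_i$, and let $\tilde c_i$ be $e^{2\tau}$ times its mean squared error under that posterior. Both are finite sums over the cubes. Since the cost is non-negative, the true posterior cost of this estimate is at most $\tilde c_i$, and $\tilde c_i\le e^{4\tau}c_i\le(1+\eps)c_i$. \qed

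\end{document}
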